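# A short proof of the dimension and facet theorems for the CCMcP and CCCCP polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kidney exchange leads to two packing problems on digraphs. The Cardinality Constrained Multi-cycle Problem (CCMcP) packs cycles of at most $K$ arcs. The Cardinality Constrained Cycles and Chains Problem (CCCCP) also packs chains of at most $L$ arcs that start at altruistic donors. For complete compatibility digraphs, Mak-Hau (2015) gave the dimensions of the two polytopes and five theorems on when their non-negativity and degree constraints define facets. This note proves all seven statements, under the same or weaker lower bounds on $K$, $L$ and the numbers of vertices.

The proofs rest on one observation. Once the redundant arcs into a root are deleted, the short cycles through the root become paths of one or two arcs, just like the short chains. Such paths form a basis, and each facet can be read off from it.

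The theorem on the out-degree constraint at a donor-patient pair depends on how the CCCCP polytope is defined. It holds for the integer program as printed, but fails if cycles and chains must be vertex-disjoint. In the latter case the in-degree constraint defines a facet instead, given $K,L\ge2$, at least two altruistic donors and at least two pairs.

**Keywords:** Polyhedral combinatorics, facets, cycle bases, kidney exchange

## 1 INTRODUCTION

The main result of Mak-Hau (2015) consists of two dimension formulas (Propositions 1 and 2) and five facet theorems (Theorems 1–5). This note gives a self-contained proof of all of them. It keeps that paper's numbering of statements and constraints, and labels its own lemmas by letters. The path inequalities of that paper's Lemma 1 are a separate topic and are neither used nor treated.

The simplification is that linear independence is checked only once for cycles and once for chains, by the same subtraction. No facet proof needs its own independence argument or count. There is no induction, computer check or appeal to an earlier polyhedral theorem.

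## 2 THE CARDINALITY CONSTRAINED MULTI-CYCLE PROBLEM

### 2.1 Related problems

A solution of the CCMcP is a possibly empty family of vertex-disjoint directed cycles, each with at most $K$ arcs. The closest well-studied polytopes describe a single cycle. Its length is unrestricted in Balas and Oosten (2000), fixed in Hartmann and Özlük (2001), and drawn from a prescribed set in Kaibel and Stephan (2010).

### 2.2 A brief review of the literature

Mak-Hau (2015) proves Proposition 1 for $K\ge3$ by a rank bound and an induction. The facet theorems are stated there without proof and are treated in a longer paper (Mak-Hau, 2018). I have seen only the abstract of the latter, so I make no line-by-line comparison with it, and my remarks on the model concern the 2015 version. The argument for $K=2$ in Lemma B and the list of chains in Lemma C come from the 2015 paper.

The closest earlier argument is Theorem 2.3 of Kaibel and Stephan (2010). It gives the dimension and the degree facets of the single-cycle polytope when at least two lengths are allowed. Proposition 1 for $K\ge3$ and Theorem 2 can be deduced from it. For the degree facet with lengths 2 and 3, they list the 2- and 3-cycles through a vertex and state that these are affinely independent. The family in Lemma B, and its use for degree constraints, are therefore not new. Their dimension proof, however, relies on the dimension theorems of Balas–Oosten and Hartmann–Özlük, and on a computer check for four vertices.

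Here one projection shows that this family is both independent and spanning. The projection is the classical device of eliminating the flow on a spanning tree. The contribution of this note is to derive all seven statements from the resulting basis, by moving its root and, where necessary, adding one cycle or chain to its members.

### 2.3 The arc formulation

Let $(V,A)$ be the complete loopless digraph on $n\ge2$ vertices, and let $K\ge2$. Write $\delta^+(i)$ and $\delta^-(i)$ for the sets of arcs leaving and entering $i$, and put $x(F)=\sum_{a\in F}x_a$. Let $\Pi$ be the set of simple paths with $K$ arcs. Objective functions play no role and are omitted.

**Model 1** (Roth et al., 2007). Find $x\in\{0,1\}^A$ with

$$x(\delta^+(i))\le1\qquad(i\in V),\tag{2}$$

$$x(\delta^-(i))=x(\delta^+(i))\qquad(i\in V),\tag{3}$$

$$x(\pi)\le K-1\qquad(\pi\in\Pi).\tag{4}$$

Its solutions are the incidence vectors of the CCMcP solutions, and $\mathcal P_{n,K}$ is their convex hull. Cycles and chains are identified with their incidence vectors throughout.

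## 3 A POLYHEDRAL STUDY OF THE CCMcP

A *basis* of a polytope $X$ will mean a set of points of $X$ that is a basis of the linear span of $X$. A point of $X$ is *tight* for an inequality if it satisfies it with equality. The following criterion is standard linear algebra.

**Lemma A.** *Let $X$ be a polytope containing $0$, with a non-empty basis $B$. Then $\dim X=|B|$. Moreover, for a linear function $f$:*

*(a) a valid inequality $f\ge0$ defines a facet if $f$ is non-zero on exactly one member of $B$;*

*(b) a valid inequality $f\le1$ defines a facet if each member of $B$ is tight or is a difference of two tight points.*

**Proof.** Since $0\in X$, the affine hull of $X$ is its linear span, so $\dim X=|B|$. A face is therefore a facet if it is proper and contains $|B|$ affinely independent points. In (a), the face omits one member of $B$ and contains $0$ and all the others. In (b), the face omits $0$. Its linear span contains $B$, so the face contains $|B|$ linearly independent points. ∎

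Fix a root $r\in V$. If $K\ge3$, let $C_r$ be the set of 2- and 3-cycles through $r$. If $K=2$, let $C_r$ be the set of all 2-cycles, whatever the root.

**Lemma B.** *$C_r$ is a basis of $\mathcal P_{n,K}$.*

**Proof.** [Case $K=2$] The 2-cycles have disjoint arc sets, and every solution is a sum of them.

[Case $K\ge3$] Delete the coordinates of the arcs entering $r$. This linear map is injective on the solution space of (3), and hence on the span of $\mathcal P_{n,K}$, because the equation at $i\ne r$ expresses $x_{ir}$ in the remaining coordinates. It sends the cycles $r\to i\to r$ and $r\to i\to j\to r$ to

$$e_{ri}\qquad\text{and}\qquad e_{ri}+e_{ij},$$

where $e_a$ is the unit vector of arc $a$. Subtracting $e_{ri}$ from each $e_{ri}+e_{ij}$ turns this list into the standard basis of the target space. By injectivity, $C_r$ is a basis. ∎

**Proposition 1.** *For $n\ge2$,*

$$\dim\mathcal P_{n,K}=\begin{cases}\binom n2,&K=2,\\[2pt](n-1)^2,&K\ge3.\end{cases}$$

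**Proof.** These are the sizes of $C_r$, since $(n-1)+(n-1)(n-2)=(n-1)^2$. ∎

**Theorem 1.** *For $n,K\ge2$, each constraint $x_a\ge0$ defines a facet of $\mathcal P_{n,K}$.*

**Proof.** Let $a=(i,j)$. If $K=2$ or $n=2$, the basis consists of all 2-cycles, and exactly one of them uses $a$. Otherwise choose $r\notin\{i,j\}$. Then $r\to i\to j\to r$ is the only member of $C_r$ that uses $a$. Apply Lemma A(a). ∎

**Theorem 2.** *For $n\ge2$ and $K\ge3$, each constraint $x(\delta^+(r))\le1$ defines a facet of $\mathcal P_{n,K}$.*

**Proof.** Every member of $C_r$ is tight. Apply Lemma A(b). ∎

## 4 THE CARDINALITY CONSTRAINED CYCLES AND CHAINS PROBLEM

The vertices now form a set $N$ of altruistic donors and a disjoint set $P$ of pairs. Throughout this section,

$$n=|N|\ge1,\qquad p=|P|\ge2,\qquad K,L\ge2.$$

Let $A$ be the arc set of the complete loopless digraph on $P$, and let $A'=A\cup(N\times P)$. A chain is a simple path that starts in $N$ and has between $1$ and $L$ arcs. The vector $x$ records cycles and is taken to be zero outside $A$. The vector $y$ records chains.

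Let $A(S)$ be the set of arcs with both ends in $S$. Let $\Pi$ and $\Delta$ be the sets of simple paths within $P$ that have $K$ and $L$ arcs, respectively.

**Model 2** (Mak-Hau, 2015). Find $x\in\{0,1\}^A$ and $y\in\{0,1\}^{A'}$ with

$$y(\delta^+(s))\le1\qquad(s\in N),\tag{9}$$

$$x(\delta^+(i))+y(\delta^+(i))\le1\qquad(i\in P),\tag{10}$$

$$y(\delta^+(i))\le y(\delta^-(i))\qquad(i\in P),\tag{11}$$

$$x(\delta^+(i))=x(\delta^-(i))\qquad(i\in P),\tag{12}$$

$$y(A(S))\le|S|-1\qquad(S\subset P,\ 2\le|S|\le p-2),\tag{13}$$

$$y(\sigma)\le L-1\qquad(\sigma\in\Delta),\tag{14}$$

$$x(\pi)\le K-1\qquad(\pi\in\Pi).\tag{15}$$

The source misprints the summation range in (13) and does not spell out $\Delta$. Both are written here to match its prose, in which (13) eliminates subtours and $L$ bounds the number of arcs in a chain. The proofs use only the fact that vertex-disjoint chains satisfy (13) and (14).

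Let $Q=Q_{n,p,K,L}$ be the convex hull of the solutions of Model 2. The model has no in-degree constraint, so it allows, for example, a chain to end on a cycle. The verbal description of the CCCCP forbids this. To cover both readings, let $R\subseteq Q$ be the convex hull of the vertex-disjoint families of chains and of cycles with at most $K$ arcs. Both polytopes contain $0$.

For $r\in P$ and $s\in N$, let $B_{r,s}$ consist of

- the cycles in $C_r$, formed on the vertex set $P$;
- the chains $t\to i$, for all $t\in N$ and $i\in P$;
- the chains $s\to i\to j$, for all $(i,j)\in A$.

**Lemma C.** *$B_{r,s}$ is a basis of both $Q$ and $R$.*

**Proof.** All its members lie in $R$. The chains have $x=0$, and $y=e_{ti}$ or $y=e_{si}+e_{ij}$. By the subtraction in Lemma B, they form a basis of $\{0\}\times\mathbb R^{A'}$. The cycles have $y=0$, so Lemma B shows that $B_{r,s}$ is a basis of $\operatorname{span}(\mathcal P_{p,K})\times\mathbb R^{A'}$. This space contains $Q$, since the $x$-part of any solution of Model 2 solves Model 1 on $P$. ∎

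**Proposition 2.** *For $n\ge1$ and $p,L\ge2$,*

$$\dim Q=\dim R=np+p(p-1)+\begin{cases}\binom p2,&K=2,\\[2pt](p-1)^2,&K\ge3.\end{cases}$$

**Proof.** This is the size of $B_{r,s}$. ∎

**Theorem 3.** *For $n,p,K,L\ge2$, the constraints $x_a\ge0$ $(a\in A)$ and $y_a\ge0$ $(a\in A')$ define facets of both $Q$ and $R$.*

**Proof.** By Lemma A(a), it suffices to choose $B_{r,s}$ so that exactly one member uses the given variable. For $x_a$, choose $r$ as in Theorem 1. For $y_{ij}$ with $(i,j)\in A$, any choice works, and the member is $s\to i\to j$. For $y_{ti}$ with $t\in N$, choose $s\ne t$, and the member is $t\to i$. ∎

The degree constraints all follow one pattern. Given a basis member $b$ that is not tight, call $c$ a *partner* of $b$ if both $c$ and $b+c$ are tight points of the polytope. Since $b=(b+c)-c$, Lemma A(b) gives a facet as soon as every such $b$ has a partner.

Theorem 4 of the source refers to a degree constraint "(3)". As (3) is an equation of Model 1 and (10) is the subject of Theorem 5, I read this as (9).

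**Theorem 4.** *Let $n\ge1$ and $L\ge2$. Suppose that $K=2$ and $p\ge3$, or that $K\ge3$ and $p\ge4$. Then (9) defines a facet of both $Q$ and $R$, for each $s\in N$.*

**Proof.** Use $B_{r,s}$ with any $r$. A member $b$ that is not tight avoids $s$. It visits at most $\min(K,3)<p$ vertices of $P$, so it also avoids some $k\in P$. The chain $s\to k$ is vertex-disjoint from $b$ and is therefore a partner. ∎

**Theorem 5.** *For $n\ge1$, $p\ge3$ and $K,L\ge2$, constraint (10) defines a facet of $Q$, at each $r\in P$.*

**Proof.** Only (10) involves both $x$ and $y$. Hence the sum of one feasible cycle and one chain solves Model 2 whenever no vertex has an outgoing arc in both.

Use $B_{r,s}$ with any $s$. A member $b$ that is not tight has no arc leaving $r$. If $b$ is a cycle, any chain $s\to r\to k$ is a partner. If $b$ is a chain, at most one vertex of $P$ has an outgoing arc in $b$. Since $p\ge3$, some $k\in P\setminus\{r\}$ has none, and the cycle $r\to k\to r$ is a partner. ∎

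This completes the proof of the seven statements. The source's assumptions $n\ge2$ in Theorems 4 and 5, and $L\ge3$ in Theorem 5, were not needed.

The last result shows that Theorem 5 cannot be extended to $R$, and supplies its replacement.

**Theorem 6.** *Let $n\ge1$, $p,K,L\ge2$ and $r\in P$. Constraint (10) at $r$ does not define a facet of $R$. If $n\ge2$, the following constraint does:*

$$x(\delta^-(r))+y(\delta^-(r))\le1.\tag{16}$$

**Proof.** Vertex-disjointness makes (16) valid for $R$, and its face is proper because it omits $0$. By (11) and (12), every point of $R$ that is tight for (10) at $r$ is tight for (16). A chain $s\to r$ is tight for (16) but not for (10). Thus the face of (10) lies strictly inside a proper face and is not a facet.

Now let $n\ge2$. A member $b$ of $B_{r,s}$ that is not tight for (16) avoids $r$. It also avoids some $t\in N$, so the chain $t\to r$ is a partner. ∎

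## 5 FUTURE RESEARCH DIRECTIONS

After scaling, Lemma A(b) applies to any valid inequality with a positive right-hand side. It would be interesting to know whether the same basis gives short facet proofs for strengthened path inequalities. Sparse compatibility digraphs pose a further question, since Lemma B uses a root that is joined in both directions to every other vertex.
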